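# The Curse of Multiagents Returns in Polynomial Time: Tight Sample Bounds for Efficient Offline Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The strategy-wise bonus of Cui and Du learns a Nash equilibrium offline from $\widetilde O(C\sum_jA_j/\epsilon^2)$ samples, where $C$ is the unilateral coverage coefficient, but it takes exponential time. We determine how much of this gain a polynomial-time learner can keep. With $m$ players and $A$ actions each, point-wise bonuses use about $CA^{m-1}/\epsilon^2$ samples. For Nash equilibria, no efficient learner improves on the point-wise rate unless $\mathsf{NP}=\mathsf{RP}$. For coarse correlated equilibria, efficient learners need $CA^{(m-1)/2-o(1)}/\epsilon^2$ samples under the noisy XOR conjecture. Both bounds hold in one-step cooperative games with uniformly sampled data, where computing an equilibrium of a known game is trivial. We match the second bound with a convex spectral bonus, which learns a correlated equilibrium of any one-step general-sum game in polynomial time.

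## 1 Introduction

In offline multi-agent reinforcement learning (MARL), a learner must find an equilibrium from a fixed dataset. The standard requirement on the data is *unilateral coverage*: some Nash equilibrium (NE), and every deviation from it by one player, must be well represented (Cui and Du, 2022a; Zhong et al., 2022).

Estimating each joint action separately costs a number of samples exponential in the number of players. This is the *curse of multiagents*. Cui and Du (2022b) instead attach a confidence interval to each product strategy, and their leading term scales with the sum of the action counts. Their algorithm, SBSM, searches the whole strategy class. They relate this cost to the PPAD-hardness of NE, and they ask for efficient algorithms for correlated equilibria (CE) and coarse correlated equilibria (CCE).

PPAD-hardness leaves room for such algorithms. In a cooperative game the largest entry of the payoff table is an NE, and in any game a CE solves a linear program. This leads to our question:

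> *When equilibria are easy to compute, how much of the statistical gain of strategy-wise concentration can be had in polynomial time?*

None of it survives for NE. For CE and CCE, the exponent of the point-wise bound can be halved and no more.

### 1.1 Main Novelties and Contributions

Fix $m\ge4$ and consider cooperative games with $A$ actions per player, uniform data, and an NE with coverage coefficient $O(A)$. For inverse-polynomial $\epsilon\le A^{1-m/2}$, where the warm-up cost of SBSM is dominated, the picture is as follows.

| Time | Output | Samples | Lower bound assumes |
|---|---|---|---|
| Exponential | NE | $\widetilde O(A^2/\epsilon^2)$ (Cui and Du, 2022b) | |
| Polynomial | CE or CCE | $A^{(m+1)/2\pm o(1)}/\epsilon^2$ | Noisy XOR is hard |
| Polynomial | NE | $\Theta(A^m\log A/\epsilon^2)$ | $\mathsf{NP}\ne\mathsf{RP}$ |

**1. The full curse for Nash equilibria.** An efficient learner needs, up to a constant, as many samples as it takes to estimate the entire payoff table (Theorem 1). Under the randomized exponential time hypothesis (ETH), the same holds for learners that run in time $2^{o(A)}$. Exhaustive search is therefore essentially optimal.

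**2. A square-root curse for correlated equilibria.** We reduce noisy XOR to offline CCE learning at constant and inverse-polynomial accuracies (Theorem 2). Under the conjecture, no efficient CCE learner has sample complexity polynomial in $m$, $A$, $C$ and $1/\epsilon$.

**3. A matching spectral bonus.** We give a polynomial-time CE learner whose gap is $\widetilde O\big(m\sqrt{\widehat CA^{(m-1)/2}/n}\big)$ for $m\ge3$, where $\widehat C$ is the empirical coverage coefficient (Theorem 3). This result is unconditional and allows arbitrary unbalanced datasets. For three players it attains the rate of SBSM, so the computational barrier begins at four.

The lower bounds use one state and one step, so they apply to every learner for Markov games. The matching algorithm is for one-step games.

### 1.2 Technical Overview

**Hiding the easy equilibrium.** A hard instance must stop the learner from returning the maximizer of the common payoff. We place the maximizer at one joint action, with a margin too small to detect from $o(A^m\log A/\epsilon^2)$ samples. Every approximate equilibrium either locates that action or satisfies a list of constraints of our choice. For product strategies the constraints encode graph colouring. For correlated strategies they force the learner to tell a noisy rank-one tensor from pure noise.

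**Relaxing strategy-wise concentration.** Strategy-wise concentration says that the error tensor has a small inner product with every rank-one tensor. We replace this property by a semidefinite certificate. Such certificates control Euclidean norms, whereas coverage is an entrywise condition on counts that may be very uneven. A Fourier identity bridges the two: on the entries where a product distribution is at most $\theta$, it equals $\sqrt\theta$ times an average of unit rank-one tensors.

### 1.3 Related Work

**Offline Multi-agent RL.** Yan et al. (2022) give minimax rates for two-player zero-sum games. Zhang et al. (2023) treat NE, CE and CCE in general-sum games information-theoretically. Other work assumes low interaction rank (Zhan et al., 2024), or KL regularization with a different coverage condition (Chen and Zhang, 2026). We know of no earlier tradeoff between time and samples for offline equilibrium learning. Our algorithm keeps the surrogate minimization of Cui and Du (2022b) and changes the bonus.

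**Hardness of Equilibrium Selection.** Finding an equilibrium with extra properties is often NP-hard (Gilboa and Zemel, 1989; Conitzer and Sandholm, 2008; Barman and Ligett, 2015). From the first two papers we borrow the pattern of a default equilibrium alongside equilibria that encode witnesses. Hiding information in an unobserved deviation follows Cui and Du (2022a). In our setting the learner may return any equilibrium, and the data distribution has full support.

**Computational–Statistical Gaps.** Such gaps are usually derived from average-case assumptions (Berthet and Rigollet, 2013; Daniely et al., 2013). Blanc et al. (2025) derive them from NP-hardness in PAC learning. The square-root threshold is familiar from tensor PCA (Richard and Montanari, 2014) and tensor completion (Barak and Moitra, 2016). Our certificate is a version of the degree-four certificate of Hopkins et al. (2015), and using such a relaxation for uniform convergence is an idea of Barak and Moitra. The Fourier identity is a standard device for Schur multipliers (Bhatia, 2007).

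## 2 Preliminaries

**Notations.** For matrices, $\|\cdot\|$ is the operator norm and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. The letter $c$ denotes absolute constants that may change between lines. Logarithms are natural.

**One-step Game.** There are $m\ge2$ players. Player $j$ has $A_j\ge2$ actions, and $\mathcal A=\prod_j\mathcal A_j$. Rewards lie in $[0,1]$. We write $r_j(b,x)$ for the mean reward of player $j$ when it plays $b$ and the others play $x\in\mathcal A_{-j}$. The game is *cooperative* if all players receive the same reward.

For a distribution $\sigma$ on $\mathcal A$, let $\sigma^{j,b}(x)=\sigma(b,x)$ and $\sigma_{-j}=\sum_b\sigma^{j,b}$. The CCE and CE gaps are
$$\mathrm{Gap}(\sigma)=\sum_j\Big[\max_b\langle r_j(b,\cdot),\sigma_{-j}\rangle-\langle r_j,\sigma\rangle\Big]_+,$$
$$\mathrm{Gap}^{\rm CE}(\sigma)=\sum_j\sum_b\max_{b'}\langle r_j(b',\cdot)-r_j(b,\cdot),\sigma^{j,b}\rangle .$$
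We have $\mathrm{Gap}\le\mathrm{Gap}^{\rm CE}\le m$. For a product strategy $\pi$, both equal the Nash gap of Cui and Du (2022b).

**Offline Game.** The dataset consists of $n$ independent pairs of a joint action and a reward vector drawn from the game at that action. Let $n(\mathbf a)$ count the occurrences of $\mathbf a$. If the joint actions are identically distributed, let $d$ be their law. The empirical and population unilateral coefficients are
$$\widehat C(\pi)=\max_{j,b,x}\frac{\pi_{-j}(x)}{n(b,x)/n},\qquad C(\pi)=\max_{j,b,x}\frac{\pi_{-j}(x)}{d(b,x)},$$
with $0/0=0$. A learner is *efficient* if it runs in randomized time polynomial in $n$ and $|\mathcal A|$ and outputs its strategy as a table.

**Hard Class.** In the lower bounds $m$ is fixed and $A\to\infty$. The accuracy $\epsilon=\epsilon(A)$ is at most $1/(2000m)$, and $1/\epsilon$ is a polynomially bounded integer computable in time polynomial in $A$. We ignore the exponentially small error of simulating rational probabilities with fair coins.

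**Definition 1.** Let $d$ be uniform. The class $\mathcal G_{m,A}$ consists of the cooperative games with $A$ actions per player and Bernoulli rewards that have an NE $\pi^*$ with $C(\pi^*)\le5^mA$. A learner *succeeds with $n$ samples* if, for all large $A$ and every game in the class, it returns $\sigma$ with $\mathrm{Gap}(\sigma)\le\epsilon$ with probability at least $2/3$.

**Noisy XOR.** Fix $k\ge3$. An equation is a pair $(\mathbf i,y)$ with $\mathbf i$ uniform in $[D]^k$ and $y\in\{\pm1\}$. Under the *null* law, $y$ is a fair sign. Under the *planted* law, hidden vectors $v_1,\dots,v_k\in\{\pm1\}^D$ are drawn uniformly once, and $\mathbb E[y\mid\mathbf i,v]=\beta\prod_jv_j(i_j)$. Equations are independent given the hidden vectors.

**Assumption 1** (noisy XOR at bias $\beta=\beta(D)\le1/2$). For every $\gamma>0$, no randomized polynomial-time test distinguishes the two laws from $D^{k/2-\gamma}/\beta^2$ equations with error probability tending to zero.

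We use the assumption at one bias at a time. Two cases are standard.

- For constant $\beta$, it is the partite form of the noisy $k$-XOR, or sparse LPN, conjecture (Feige, 2002; Alekhnovich, 2003; see Kothari et al., 2017, for sum-of-squares evidence). The usual form reduces to this one by splitting the variables into $k$ blocks and keeping the equations that meet every block.
- For $\beta\le D^{-k/2}$, it follows from the tensor PCA conjecture. That conjecture says that $\omega\,v_1\otimes\dots\otimes v_k$ cannot be efficiently detected in standard Gaussian noise when $\omega\le D^{-k/4-\Omega(1)}$. To see the implication, take $\gamma<1$ without loss of generality. With high probability, each index occurs in at most $R=\lceil2D^{-k/2-\gamma}/\beta^2\rceil$ equations. Gaussian cloning (Brennan et al., 2018) turns an entry $\mathcal N(\pm\omega,1)$ into $R$ independent copies of $\mathcal N(\pm\omega/\sqrt R,1)$. Their signs have bias $\beta$ for some $\omega=\Theta(D^{-k/4-\gamma/2})$.

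## 3 Lower Bounds for Offline Cooperative Games

### 3.1 A Game with a Hidden Optimum

Call players $1,\dots,m-1$ the *workers* and player $m$ the *inspector*. Each worker has a special action $\star$. For a joint action $x$ of the workers, let $z(x)$ count the workers playing $\star$, and put $x^\star=(\star,\dots,\star)$.

The inspector has $\lceil A/2\rceil$ *passes*, and its other actions are *tests*. Test $t$ carries a function $\phi_t:\mathcal A_{-m}\to[-1,1]$ with $\phi_t(x^\star)=0$. A fixed set of $\lfloor A/4\rfloor$ tests are *decoys*, with $\phi_t=0$. One decoy $\xi$ is chosen uniformly and hidden from the learner. At least $\lfloor A/4\rfloor$ tests remain for the reductions, and unused ones have $\phi_t=0$.

The common reward is Bernoulli with mean
$$r(x,\text{pass})=\frac12,\qquad r(x,t)=\frac12+\frac{\phi_t(x)+3z(x)}{12m}+24\epsilon\,\mathbf 1\{x=x^\star,\ t=\xi\}.\tag{1}$$
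All means lie in $[1/4,3/4]$.

Call the tests *satisfiable* if there is a product strategy $\mu$ of the workers such that $\mathbb E_\mu\phi_t\le0$ for every $t$, and each $\mu_j$ is uniform on at least $A/5$ actions other than $\star$.

**Proposition 1.** *Suppose the tests are satisfiable. Then game (1) belongs to $\mathcal G_{m,A}$ for every $\xi$. Suppose also that a learner succeeds with*
$$n\le10^{-5}A^m\log A/\epsilon^2\tag{2}$$
*samples. For large $A$, with probability at least $3/5$, its output satisfies $\sigma(\mathrm{pass})\ge1/2$ and*
$$\mathbb E_\sigma[\phi_t(x)+3z(x)\mid\mathrm{pass}]\le216m\epsilon\quad\text{for every test }t.\tag{3}$$

### 3.2 Sample Complexity Lower Bounds

**Theorem 1.** *Fix $m\ge3$ and $\gamma>0$, and let $\epsilon\le A^{-\gamma}$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner that outputs product strategies succeeds with $\lfloor10^{-5}A^m\log A/\epsilon^2\rfloor$ samples. If $\epsilon\le A^{-3}$ and the randomized ETH holds, the same is true of learners running in time $2^{o(A)}$.*

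This is tight up to a factor depending only on $m$. With $cm^3A^m\log A/\epsilon^2$ uniform samples, every empirical mean is accurate to $\epsilon/(2m)$ with probability at least $2/3$. The empirical maximizer then has gap at most $\epsilon$.

**Theorem 2.** *Fix $m\ge4$ and $\gamma>0$. Suppose Assumption 1 holds for $k=m-1$ at bias $\beta(D)=1000m\,\epsilon(4D+1)$. Then no efficient learner succeeds with $\lfloor A^{(m+1)/2-\gamma}/\epsilon^2\rfloor$ samples, even if it may output any correlated strategy.*

Both bounds scale linearly with the coverage coefficient. To see this, draw from the uniform law with inverse-polynomial probability $\rho$, and otherwise record a fixed joint action at which the inspector passes. The added records carry no information. The bound on $C(\pi^*)$ and the required sample size both grow by a factor of order $1/\rho$.

In the form of the guarantees of Cui and Du (2022b), the theorems read as follows.

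**Corollary 1.** *Fix $m\ge4$. Suppose an efficient learner guarantees, with probability at least $0.9$,*
$$\mathrm{Gap}(\sigma)\le\widetilde O\Big(\sqrt{A^{s}\,\widehat C(\pi^*)/n}\Big)$$
*for every NE $\pi^*$. Then $s\ge(m-1)/2$ under the tensor PCA conjecture. If the learner outputs product strategies, then $s\ge m-1$ unless $\mathsf{NP}=\mathsf{RP}$.*

SBSM has $s=1$. The point-wise bonus has $s=m-1$, because Cauchy–Schwarz gives $\sum_x\pi_{-j}(x)/\sqrt{n(b,x)}\le\sqrt{A^{m-1}\widehat C(\pi)/n}$.

## 4 An Efficient Algorithm for Offline Multi-player General-sum Games

We now allow arbitrary rewards and action counts. Put
$$K_j=|\mathcal A_{-j}|,\qquad\kappa=\max_j\sqrt{K_j}+\max_jA_j,\qquad\iota=2\log(4n|\mathcal A|/\delta).$$

**Estimates.** The algorithm has two versions, which differ in a weight $N(\mathbf a)$.

- The *empirical version* uses all records and sets $N(\mathbf a)=n(\mathbf a)$.
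- The *known-distribution version* sets $N(\mathbf a)=nd(\mathbf a)/2$. It draws $n'\sim\mathrm{Poisson}(n/2)$ and uses the first $n'$ records. If $n'>n$, it returns an arbitrary strategy.

When $N(\mathbf a)\ge1/\kappa$, let $\widehat r_j(\mathbf a)$ be the total reward of player $j$ at $\mathbf a$ in the records used, divided by $N(\mathbf a)$. Otherwise let $\widehat r_j(\mathbf a)=0$.

**Certificate.** Fix $j$ and list the other players in order. Group 1 is the longest prefix with at most $\sqrt{K_j}$ joint actions, group 0 is the next player, and group 2 is the rest. Their numbers of joint actions satisfy $M_0M_1M_2=K_j$ and $M_0,M_1,M_2\le\kappa$.

View $T\in\mathbb R^{\mathcal A_{-j}}$ as an $M_0\times M_1\times M_2$ tensor, and let $U_T$ be its $M_0\times M_1M_2$ flattening. For a symmetric matrix $Y$ of dimension $M_1M_2$, the partial transpose is $Y^\Gamma_{(p,q),(p',q')}=Y_{(p,q'),(p',q)}$. Define
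$$\mathcal K_j=\big\{T:\ U_T^\top U_T\preceq I+Y-Y^\Gamma\ \text{ for some symmetric }Y\text{ with }\|Y\|\le K_j\big\}.$$

**Spectral Bonus.** For each integer $\ell$, let
$$\Omega_{j,b,\ell}=\{x:\ N(b,x)\ge1/\kappa,\ \ 2^\ell\le N(b,x)<2^{\ell+1}\}.$$
For given $(j,b)$, at most $\log_2(n\kappa)+2\le\iota$ of these sets are nonempty. Let $\tau=c_0\iota^{5/2}\sqrt\kappa$ for a large absolute constant $c_0$, and define
$$B_{j,b}(w)=\sum_{x:\,N(b,x)<1/\kappa}w(x)+\tau\sum_\ell2^{-\ell/2}\max\big\{\langle T,w\rangle:\ T\in\mathcal K_j,\ \mathrm{supp}\,T\subseteq\Omega_{j,b,\ell}\big\}.\tag{4}$$

**Algorithm 1 (Spectral Bonus + Surrogate Minimization).** Return a distribution $\sigma^{\rm output}$ on $\mathcal A$ that minimizes, to within $1/n$,
$$F(\sigma)=\sum_j\sum_b\max_{b'}\Big[\langle\widehat r_j(b',\cdot)-\widehat r_j(b,\cdot),\sigma^{j,b}\rangle+B_{j,b'}(\sigma^{j,b})+B_{j,b}(\sigma^{j,b})\Big].$$

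### 4.1 Computational Efficiency

**Proposition 2.** *The bonus is convex and positively homogeneous, and Algorithm 1 is efficient.*

### 4.2 Sample Complexity Guarantees

The bonus is valid for every correlated strategy, and it is small at every covered product strategy.

**Proposition 3.** *Let $n\ge3\iota$. With probability at least $1-\delta$, for all $j$, $b$ and $w\ge0$,*
$$|\langle\widehat r_j(b,\cdot)-r_j(b,\cdot),w\rangle|\le B_{j,b}(w).$$

**Proposition 4.** *If $\mu$ is a product distribution on $\mathcal A_{-j}$ and $\mu(x)\le\lambda N(b,x)$ for all $x$, then $B_{j,b}(\mu)\le c\,\iota^{7/2}\sqrt{\kappa\lambda}$.*

**Theorem 3.** *With probability at least $1-\delta$, the empirical version of Algorithm 1 satisfies*
$$\mathrm{Gap}^{\rm CE}(\sigma^{\rm output})\le\inf_{\pi\text{ product}}\Big[\mathrm{Gap}(\pi)+c\,m\,\iota^{7/2}\sqrt{\kappa\,\widehat C(\pi)/n}\Big].$$
*The known-distribution version satisfies the same bound with $C(\pi)$ in place of $\widehat C(\pi)$, for every $n$.*

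When $m\ge3$ and all $A_j=A$, we have $\kappa\le2A^{(m-1)/2}$. The exponent $(m-1)/2$ in Corollary 1 is therefore attained. The known-distribution version also matches Theorem 2 at every accuracy.

**Corollary 2.** *For fixed $m\ge3$, an efficient learner succeeds on $\mathcal G_{m,A}$ with $\widetilde O(A^{(m+1)/2}/\epsilon^2)$ samples, and its output is an $\epsilon$-approximate CE.*

## 5 Conclusion

Under standard hardness assumptions, the gain of strategy-wise concentration depends on superpolynomial computation, even when equilibria of a known game are trivial to find. Efficient Nash learners pay the point-wise rate. For correlated equilibria in one-step games, the square root of the number of opponents' joint actions is necessary and sufficient.

We leave three questions open. Theorem 1 needs inverse-polynomial accuracy, and at constant accuracy we prove only the square-root bound for NE. We have not extended Algorithm 1 to longer horizons. We also have not determined how the sample complexity of CE falls as subexponential time is allowed.

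## A Proofs in Section 3

Write $\sigma_m$ for the inspector's marginal.

**Lemma 1.** *In game (1), if $\mathrm{Gap}(\sigma)\le\epsilon$ and $\sigma_m(\xi)<1/4$, then $\sigma(\mathrm{pass})\ge1/2$ and (3) holds.*

*Proof.* Measure rewards in units of $1/(12m)$. The gap is then at most $\eta=12m\epsilon\le1/24$. Put
$$\psi_t(x)=\phi_t(x)+24\eta\,\mathbf 1\{x=x^\star,t=\xi\}\in[-1,1].$$

Suppose worker $j$ switches to $\star$. If the inspector tests and $x_j\ne\star$, the reward rises by at least $3-2=1$. Otherwise it does not change. Summing over the workers gives
$$\sigma(\text{test},\ x\ne x^\star)\le\eta.\tag{5}$$

Suppose the inspector switches to a fixed test $t'$. Writing $t$ for its action under $\sigma$, we get
$$\mathbb E_\sigma\big[(\psi_{t'}(x)+3z(x))\mathbf 1_{\rm pass}\big]+\mathbb E_\sigma\big[(\psi_{t'}(x)-\psi_t(x))\mathbf 1_{\rm test}\big]\le\eta.\tag{6}$$
By (5), the part of the second expectation with $x\ne x^\star$ is at least $-2\eta$.

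Take $t'=\xi$. The first expectation is nonnegative, and the part of the second with $x=x^\star$ equals $24\eta\,\sigma(x=x^\star,\text{ test},\ t\ne\xi)$. That probability is therefore at most $1/8$. Hence $\sigma(\text{test})\le1/4+1/8+\eta\le1/2$.

For general $t'$, the part with $x=x^\star$ is at least $-24\eta\,\sigma_m(\xi)\ge-6\eta$. So the first expectation in (6) is at most $9\eta$. Use $\phi_{t'}\le\psi_{t'}$ and divide by $\sigma(\text{pass})$ to obtain the bound $18\eta=216m\epsilon$. ∎

**Lemma 2.** *Under (2), for large $A$, every learner has $\mathbb P(\sigma_m(\xi)\ge1/4)\le1/20$.*

*Proof.* Let $\mathbb P$ be the joint law of $\xi$, the data and the output. Let $\mathbb Q$ be the same law when the last term of (1) is deleted. The two games differ at one joint action. Since $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac n{A^m}\cdot\frac{(24\epsilon)^2}{3/16}\le0.031\log A.$$
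Let $E=\{\sigma_m(\xi)\ge1/4\}$. Under $\mathbb Q$ the output is independent of $\xi$, and at most four decoys have mass at least $1/4$. Thus $\mathbb Q(E)\le4/\lfloor A/4\rfloor$. Data processing gives
$$\mathbb P(E)\log\frac{\lfloor A/4\rfloor}4\le0.031\log A+\log2,$$
which proves the claim. ∎

**Proof of Proposition 1.** Let the workers play $\mu$ and let the inspector choose a uniform pass. No worker can change the reward, and no test has mean above $1/2$. This is an NE. Every player is uniform on at least $A/5$ actions, so its coefficient is at most $A^m(5/A)^{m-1}\le5^mA$. By Lemmas 1 and 2, the conclusion holds with probability at least $2/3-1/20>3/5$. ∎

**Proof of Theorem 1.** We reduce from 3-colouring a graph with $V$ vertices. Choose a sufficiently large $A$, polynomial in $V$, such that
$$A\ge16V,\qquad216m\epsilon<\frac1{36V^2}.\tag{7}$$
This is possible because $\epsilon\le A^{-\gamma}$.

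For workers 1 and 2, assign each label (vertex, colour) to $\lfloor(A-1)/(3V)\rfloor$ actions other than $\star$. Their remaining actions have no label. Two labels *conflict* if they give one vertex different colours, or adjacent vertices the same colour. We use $2V+1\le\lfloor A/4\rfloor$ tests, built from
$$f_0(x)=\mathbf 1\{x_1\text{ and }x_2\text{ have conflicting labels}\},$$
$$f_{j,u}(x)=\frac1V-\mathbf 1\{x_j\text{ is labelled with vertex }u\},\qquad j\in\{1,2\},\ u\in[V].$$
Set $\phi_t=f_t$, except that $\phi_t(x^\star)=0$. Then $f_t\le\phi_t+3z$ everywhere. The reduction draws $\xi$, samples a dataset from (1), and runs the learner for its stated time bound. It needs no colouring to do so.

Suppose the graph has a proper colouring. Let workers 1 and 2 be uniform on the actions whose labels agree with it. There are at least $(A-1)/3-V\ge A/4$ such actions. Let the other workers be uniform on all actions but $\star$. Every test function then has expectation zero, so the tests are satisfiable.

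By Proposition 1, with probability at least $3/5$ the output $\pi$ satisfies (3). Since $\pi$ is a product, conditioning on a pass does not affect the workers. By (7), $\mathbb E_\pi f_t<1/(36V^2)$ for all $t$.

The tests $f_{j,u}$ show that each of the two workers gives every vertex probability at least $1/(2V)$. Let $\chi_j(u)$ be worker $j$'s most likely colour for $u$. The label $(u,\chi_j(u))$ has probability at least $1/(6V)$. If $(u,\chi_1(u))$ conflicted with $(u',\chi_2(u'))$, independence would give $\mathbb E_\pi f_0\ge1/(36V^2)$, a contradiction. Taking $u=u'$ shows that $\chi_1=\chi_2$, and taking adjacent $u,u'$ shows that this colouring is proper.

The reduction accepts only if $\chi_1$ is proper. An efficient learner therefore puts 3-colouring in $\mathsf{RP}$.

If $\epsilon\le A^{-3}$, then $A=16V$ satisfies (7) for large $V$. A learner running in time $2^{o(A)}$ would solve 3-colouring in randomized time $2^{o(V)}$. This contradicts the randomized ETH (Impagliazzo et al., 2001). ∎

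**Proof of Theorem 2.** Let $k=m-1$ and $A=4D+1$. Each worker has the action $\star$ and the actions $(i,s,h)\in[D]\times\{\pm1\}\times\{0,1\}$. Draw a uniform bit $h^*$. Given the hidden vectors $v_1,\dots,v_k$, use a single nonzero test:
$$\phi(x)=\frac\beta2\Big(1-\mathbf 1\{h_1=h^*\}\prod_{j\le k}s_jv_j(i_j)\Big)\quad\text{if }z(x)=0,$$
and $\phi(x)=0$ otherwise. If every worker is uniform on the $D\ge A/5$ actions $(i,v_j(i),h^*)$, then $\phi=0$. So the tests are satisfiable.

*Simulating the data.* The reduction draws $\xi$ and $h^*$, but does not know $v$. For each record, it draws a uniform joint action. Call the record *special* if the inspector plays the nonzero test, $z(x)=0$ and $h_1=h^*$. The mean reward of any other record does not involve $v$, so that reward can be sampled directly.

For a special record, take a fresh equation $(\mathbf i,y)$ and replace the workers' indices by $\mathbf i$. The joint action remains uniform. Draw a Bernoulli reward with mean
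$$\frac12+\frac{\beta-y\prod_js_j}{24m}.$$
Run the learner on these records. Let $\widehat h$ be a value $h$ that maximizes $\sigma(\text{pass},\ x_1\ne\star,\ h_1=h)$, with ties going to $0$.

*Planted law.* For every $v$, the records have exactly the law of game (1). Condition (2) holds for large $A$. The function $\phi+3z$ is nonnegative, and it is at least $\beta/2$ unless worker 1 plays a triple with $h_1=h^*$. So whenever (3) holds, worker 1 plays such a triple with conditional probability at least
$$1-\frac{432m\epsilon}{\beta}=0.568.$$
By Proposition 1, $\widehat h=h^*$ with probability at least $3/5$.

*Null law.* A special record has mean reward $1/2+\beta/(24m)$. So does the corresponding record with $h_1\ne h^*$. The dataset is therefore independent of $h^*$, and $\widehat h=h^*$ with probability $1/2$.

*The test.* Repeat the procedure $\lceil\log D\rceil$ times with fresh randomness and fresh equations. Declare "planted" if $\widehat h=h^*$ in more than $55\%$ of the runs. Given $v$, the runs are independent, so the error probability tends to zero.

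Each run uses at most $n/A=O(D^{k/2-\gamma}/\beta^2)$ equations in expectation. By Markov's inequality, $D^{k/2-\gamma/2}/\beta^2$ equations suffice for all runs with probability $1-o(1)$. This contradicts Assumption 1. ∎

**Proof of Corollary 1.** We may assume $s\ge0$. Take $\epsilon=A^{-m}$ and $n=\lfloor A^{s+1+\gamma}/\epsilon^2\rfloor$ with $\gamma>0$. By the Chernoff bound, all counts are at least half their expectations with probability $1-o(1)$. On that event $\widehat C(\pi^*)\le2\cdot5^mA$ for games in $\mathcal G_{m,A}$. The learner therefore succeeds with $n$ samples.

If $s<(m-1)/2$ and $\gamma$ is small, this contradicts Theorem 2. The bias there is below $D^{-k/2}$, so its assumption follows from the tensor PCA conjecture. If $s<m-1$ and the output is a product, it contradicts Theorem 1. ∎

## B Proofs in Section 4

**Lemma 3.**

*(a) If $T\in\mathcal K_j$, then $|\langle T,u_0\otimes u_1\otimes u_2\rangle|\le1$ for all real unit vectors $u_g\in\mathbb R^{M_g}$.*

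*(b) If $\|(U_T^\top U_T)^\Gamma\|\le1$, then $\pm T\in\mathcal K_j$.*

*Proof.* (a) Put $u=u_1\otimes u_2$. Exchanging the two indices of $u_2$ shows that $u^\top Y^\Gamma u=u^\top Yu$. Hence $\|U_Tu\|_2^2\le1$, and $|u_0^\top U_Tu|\le1$.

(b) Take $Y=U_T^\top U_T$. The defining inequality becomes $Y^\Gamma\preceq I$. Also $\|Y\|\le\operatorname{tr}Y=\operatorname{tr}Y^\Gamma\le M_1M_2\le K_j$. ∎

**Proof of Proposition 2.** The functions $B_{j,b}$ and $F$ are sums of maxima of linear functions, so they are convex and positively homogeneous. By the Schur complement, each maximum in (4) is a semidefinite program over pairs $(T,Y)$, with constraints
$$\begin{pmatrix}I&U_T\\U_T^\top&I+Y-Y^\Gamma\end{pmatrix}\succeq0,\qquad-K_jI\preceq Y\preceq K_jI.$$
Within the space of pairs with the prescribed support, the feasible set contains the Frobenius ball of radius $1/3$ about the origin. It has polynomial diameter, because Lemma 3(a) bounds the entries of $T$ by one.

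The ellipsoid method (Grötschel et al., 1988) thus evaluates $F$ to any prescribed accuracy in polynomial time. The function $F$ has a polynomially bounded Lipschitz constant, so the same method minimizes it over the simplex. ∎

**Proof of Proposition 3.** In the empirical version, condition on the joint actions. In the known-distribution version, extend the dataset to an infinite i.i.d. sequence. This changes the procedure only when $n'>n$, which has probability at most $e^{-n/6}\le\delta/2$.

Fix $j$ and an action $\mathbf a$ with $N=N(\mathbf a)\ge1/\kappa$. Put $X=N(\widehat r_j(\mathbf a)-r_j(\mathbf a))$. In the first version, $X$ is a sum of $N$ independent centred variables in $[-1,1]$. In the second, it is a centred compound Poisson variable with rate $N$ and jumps in $[0,1]$. In both versions these variables are independent across $\mathbf a$, and
$$\mathbb EX^2\le N,\qquad\mathbb EX^4\le3N^2+N,\qquad\log\mathbb Ee^{sX}\le N(e^{|s|}-1-|s|).$$
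The last bound gives Bernstein's moment inequality $\|X\|_{L^q}\le c(\sqrt{qN}+q)$.

For each $(j,b,\ell)$, define
$$T_{j,b,\ell}(x)=2^{\ell/2}\big(\widehat r_j(b,x)-r_j(b,x)\big)\mathbf 1\{x\in\Omega_{j,b,\ell}\}.$$
Its entries are independent and centred. They have variance at most $1$, fourth moment at most $3+\kappa\le4\kappa$, and $L^{2\iota}$ norm at most $c\iota\sqrt\kappa$.

For large $c_0$, Lemma 6, Markov's inequality and Lemma 3(b) show that $\pm T_{j,b,\ell}/\tau\in\mathcal K_j$ except with probability $e^{-\iota}$. At most $\iota|\mathcal A|$ of the sets $\Omega_{j,b,\ell}$ are nonempty, and $\iota|\mathcal A|e^{-\iota}\le|\mathcal A|e^{-\iota/2}\le\delta/4$.

On the event that all these inclusions hold, each $\Omega_{j,b,\ell}$ contributes at most its term in (4) to the estimation error. On the remaining entries $\widehat r_j=0$ and $r_j\in[0,1]$, so the first sum in (4) bounds their contribution. ∎

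**Lemma 4.** *Let $\mu$ be a product distribution on $\mathcal A_{-j}$ and let $\theta>0$. If $T\in\mathcal K_j$ is supported on $\{x:\mu(x)\le\theta\}$, then $|\langle T,\mu\rangle|\le\sqrt{8\theta}$.*

*Proof.* Let $W$ be a Cauchy variable of scale $1/2$, so that $\mathbb Ee^{\mathrm isW}=e^{-|s|/2}$. For $0<u\le\theta$, taking $s=\log(u/\theta)$ gives
$$u=\sqrt\theta\ \mathbb E\big[\theta^{-\mathrm iW}u^{1/2+\mathrm iW}\big].$$
The identity also holds at $u=0$, with $0^{1/2+\mathrm iW}=0$. Applying it on the support of $T$ yields
$$\langle T,\mu\rangle=\sqrt\theta\ \mathbb E\Big[\theta^{-\mathrm iW}\sum_xT(x)\,\mu(x)^{1/2+\mathrm iW}\Big].$$

Because $\mu$ is a product distribution, $\mu^{1/2+\mathrm iW}$ is a tensor product of three complex unit vectors, one for each group. The norms of the real and imaginary parts of each vector sum to at most $\sqrt2$. Expanding the product and applying Lemma 3(a) bounds the modulus of the inner sum by $2^{3/2}$. ∎

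**Proof of Proposition 4.** The first sum in (4) is at most $K_j\lambda/\kappa\le\kappa\lambda$. It is also at most $1$, and hence at most $\sqrt{\kappa\lambda}$.

On $\Omega_{j,b,\ell}$ we have $\mu\le\lambda2^{\ell+1}$. By Lemma 4, this level contributes at most
$$\tau2^{-\ell/2}\sqrt{16\lambda2^\ell}=4\tau\sqrt\lambda.$$
There are at most $\iota$ nonempty levels, which gives the bound. ∎

**Proof of Theorem 3.** Both coverage coefficients are at least $1$, so the bound is trivial when $n<3\iota$. Otherwise, work on the event of Proposition 3. There $\mathrm{Gap}^{\rm CE}(\sigma)\le F(\sigma)$ for every $\sigma$.

For a product strategy, $\pi^{j,b}=\pi_j(b)\pi_{-j}$. Homogeneity of the bonus and a second use of Proposition 3 give
$$\mathrm{Gap}^{\rm CE}(\sigma^{\rm output})\le F(\pi)+\frac1n\le\mathrm{Gap}(\pi)+4m\max_{j,b}B_{j,b}(\pi_{-j})+\frac1n.$$
Apply Proposition 4 with $\lambda=\widehat C(\pi)/n$ in the empirical version, and with $\lambda=2C(\pi)/n$ in the known-distribution version. The term $1/n$ is absorbed into the constant. ∎

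## C Technical Lemmas

**Lemma 5** (matrix Rosenthal inequality). *Let $q\ge3$. Let $Z_1,\dots,Z_L$ be independent, centred, real symmetric matrices of dimension at most $e^{q/2}$, with $L\le e^q$. Then*
$$\Big\|\sum_iZ_i\Big\|_{L^q}\le c\sqrt q\,\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+cq\max_i\|Z_i\|_{L^q}.$$

This is Theorem A.1 of Chen, Gittens and Tropp (2012), combined with symmetrization and the bound $\mathbb E\max_i\|Z_i\|^q\le L\max_i\mathbb E\|Z_i\|^q$.

**Lemma 6.** *Let $T$ be an $M_0\times M_1\times M_2$ tensor, with dimensions as in Section 4. Suppose its entries are independent and centred, with variance at most $1$, fourth moment at most $4\kappa$, and $L^{2\iota}$ norm at most $c\iota\sqrt\kappa$. Then*
$$\big\|(U_T^\top U_T)^\Gamma\big\|_{L^\iota}\le c\,\iota^5\kappa.$$

*Proof.* Let $T_1,\dots,T_{M_0}$ be the $M_1\times M_2$ slices of $T$. Then $(U_T^\top U_T)^\Gamma=\sum_iS_i$, where the independent symmetric matrices $S_i$ have entries
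$$S_i\big((p,q),(p',q')\big)=T_i(p,q')\,T_i(p',q).$$
Direct multiplication gives $S_i^2=T_iT_i^\top\otimes T_i^\top T_i$. In particular, $\|S_i\|=\|T_i\|^2$.

*Mean.* The matrix $\mathbb ES_i$ is diagonal with entries in $[0,1]$. Hence $\|\sum_i\mathbb ES_i\|\le M_0\le\kappa$.

*Variance.* The $((p,q),(p'',q''))$ entry of $\mathbb ES_i^2$ is
$$\sum_{p',q'}\mathbb E\big[T_i(p,q')\,T_i(p'',q')\,T_i(p',q)\,T_i(p',q'')\big].$$
If $p\ne p''$, one of these two rows supplies exactly one factor of each term, so every term vanishes. The same argument applies to columns if $q\ne q''$. A diagonal entry is at most $M_1M_2+4\kappa$, since only the term $(p',q')=(p,q)$ involves a fourth moment. Therefore
$$\Big\|\sum_i\mathbb E(S_i-\mathbb ES_i)^2\Big\|\le M_0(M_1M_2+4\kappa)\le5\kappa^2.$$

*Individual terms.* Write the symmetric dilation of $T_i$ as a sum over its entries. The variance term in Lemma 5 is at most $\max\{M_1,M_2\}\le\kappa$. That lemma, with exponent $2\iota$, gives $\|T_i\|_{L^{2\iota}}\le c\iota^2\sqrt\kappa$. Thus $\|S_i-\mathbb ES_i\|_{L^\iota}\le c\iota^4\kappa$.

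Finally, apply Lemma 5 with exponent $\iota$ to the matrices $S_i-\mathbb ES_i$. In both applications, the dimension and the number of terms are at most $|\mathcal A|\le e^{\iota/2}$. We obtain
$$\Big\|\sum_iS_i\Big\|_{L^\iota}\le\kappa+c\sqrt\iota\,\kappa+c\,\iota^5\kappa\le c\,\iota^5\kappa.\qquad∎$$
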